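# Metric Regularity and Homeomorphy of Feasible Sets in Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constraint systems $x\in C$, $G(x)\in D$, where $G$ is a $C^1$ mapping from a separable Banach space into a Banach space and $C$, $D$ are arbitrary closed convex sets. Metric regularity turns out to be equivalent to the existence of local homeomorphisms between perturbed feasible sets which move each point by at most a multiple of the perturbation at that point. Neither interior points nor complemented kernels are required. Hence, near a regular point, the feasible set is homeomorphic to its linearization, although in general not by a bi-Lipschitz mapping. Regularity at all feasible points implies global topological stability in the strong topology. The proof rests on Toruńczyk's characterizations of infinite-dimensional manifolds.

**Key Words.** Metric regularity, Robinson constraint qualification, Topological stability, Lyusternik theorem, Infinite-dimensional manifolds.

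**AMS Classification.** 90C31, 90C48, 49J53, 57N20.

## 1. Introduction

Given a constraint system, one may call it stable in two different senses. Metric regularity requires that the distance to a perturbed feasible set be bounded by a multiple of the constraint violation. Topological stability requires that the perturbed feasible sets be homeomorphic to the original one.

The metric theory is available in Banach spaces. After Lyusternik [14] and Graves [7] had treated equations, Robinson [17], [18] obtained the error bound for convex cone constraints under his constraint qualification; see also [3], [5], and the survey [10]. The topological theory was developed for finitely many variables. Guddat *et al.* [8] and Jongen *et al.* [12] characterized stability of compact feasible sets of finite and semi-infinite programs by Mangasarian–Fromovitz conditions; see [11] for noncompact sets. Henrion and Klatte [9] showed that the semi-infinite condition also characterizes metric regularity, and they pointed out the resulting link between the two concepts.

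Their method is a coordinate transformation which turns the equations into coordinates and the inequalities into an epigraph. It needs a complemented kernel and a cone with interior points. Both may be missing in Robinson's setting: pointwise bounds in $L^2$, for instance, define a set without interior. The closest results known to us in that generality concern fixed point sets of multivalued contractions. These are absolute retracts if the values are closed and convex (Ricceri [16]), and compact if the values are compact (Saint Raymond [19]). Such properties do not determine the topological type. Even for one equation with surjective derivative, we know of no earlier proof that the solution set is a manifold when the kernel is not complemented.

Here we establish the link for all $C^1$ systems with closed convex constraint sets and a separable space of variables. We show that the error bound can always be realized by a homeomorphism (Theorem 1). This gives a version of Lyusternik's theorem in which the feasible set and its linearization are homeomorphic (Theorem 2), and a global stability theorem without compactness (Theorem 3). An example shows that differentiable, or even bi-Lipschitz, coordinate transformations need not exist. In their place we use the recognition theorems of infinite-dimensional topology, which Dobrowolski and Toruńczyk [4] applied to convex sets.

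## 2. Homeomorphy Results

We deal with the system

$$x\in C \quad\text{and}\quad G(x)\in D \tag{1}$$

under the following standing hypothesis.

**Assumption 1.**

1. $X$ and $Y$ are real Banach spaces, and $X$ is separable.
2. $C\subseteq X$ and $D\subseteq Y$ are closed and convex.
3. $G:X\to Y$ is continuously Fréchet differentiable.

For $P:X\to Y$ put $M(P):=\{x\in C\mid G(x)+P(x)\in D\}$, and let $M:=M(0)$. Elements of $Y$ are regarded as constant mappings. We write $B(x,\delta)$ for an open ball and $B_E$ for the closed unit ball of a normed space $E$. A mapping is *$\varepsilon$-small* on a set if it is bounded by $\varepsilon$ and Lipschitzian with constant $\varepsilon$ there.

System (1) is *metrically regular* at $x^0\in M$ if, for some $\beta>0$,

$$\operatorname{dist}(x,M(y))\le\beta\operatorname{dist}(G(x)+y,D)$$

for all $x\in C$ near $x^0$ and all $y$ near $0$. It is well known [3], [5], [17] that this is equivalent to the Aubin property of $y\mapsto M(y)$ at $(0,x^0)$, and also to Robinson's condition

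$$0\in\operatorname{int}\{G(x^0)+G'(x^0)(C-x^0)-D\}. \tag{2}$$

We call (1) *homeomorphically regular* at $x^0$ if there are $\delta,\varepsilon,\beta>0$ with the following property. Whenever $P$ and $P'$ are $\varepsilon$-small on the closure of $B(x^0,3\delta)$, there is a homeomorphism $\Phi$ of $M(P)\cap B(x^0,2\delta)$ onto a relatively open subset of $M(P')$ containing $M(P')\cap B(x^0,\delta)$, such that

$$\|\Phi(x)-x\|\le\beta\,\|P'(x)-P(x)\|\qquad\text{for all }x. \tag{3}$$

We need three facts from topology, for which [20] is a general reference. Let $Q$ be the Hilbert cube. AR and ANR stand for absolute retract and absolute neighborhood retract in the class of metrizable spaces. Approximation always refers to an arbitrary open cover of the target.

**(T1)** A separable, completely metrizable ANR is an $\ell_2$-manifold if every continuous mapping into it from a countable disjoint union of finite-dimensional cubes can be approximated by one under which the images of the cubes form a discrete family [23].

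**(T2)** A compact ANR is a $Q$-manifold if, for every $n$, any two continuous mappings of $[0,1]^n$ into it can be approximated by continuous mappings with disjoint images [22].

**(T3)** Let $\pi:Z\to U$ be a continuous mapping of separable ANRs. Suppose it has a continuous section $\sigma$ such that $\sigma\pi$ is homotopic to the identity by a fiber-preserving homotopy. If $U$ is an $\ell_2$-manifold and $Z$ is completely metrizable, then the induced mapping $Z\times\ell_2\to U$ can be approximated by homeomorphisms. If $U$ is a $Q$-manifold and $\pi$ is proper, the same holds for $Z\times Q\to U$.

In (T3) the products are manifolds by theorems of Toruńczyk [21] and Edwards (see [2]). The assertion is then the approximation theorem for fine homotopy equivalences of $\ell_2$-manifolds [6], [23], or for cell-like mappings of $Q$-manifolds [2], respectively.

Our plan is as follows. The error bound allows us to push feasible points along the linearized feasible set with a small relative error. When that set has infinite dimension, this verifies (T1) or (T2). We then apply (T3) to the set of pairs of nearby points of two feasible sets.

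We first treat a model problem. Let $V$ be a Banach space, $A:V\to Y$ a bounded linear operator, and $\Omega\subseteq V$ a closed convex set of diameter at most $d$, where $d>0$. Assume that

$$3\rho B_Y\subseteq A(\Omega)\ \text{ for some }\rho>0,\qquad L:=\Omega\cap\ker A\ \text{ is separable}. \tag{4}$$

Put $\kappa:=d/\rho$. In Lemmas 1–4, $P$ and $P'$ are $\varepsilon$-small mappings from $\Omega$ to $Y$, where

$$\varepsilon\le\rho,\qquad \kappa\varepsilon\le 1/100 .$$

We set

$$F(P):=\{x\in\Omega\mid Ax=P(x)\},\qquad e(x):=\|Ax-P(x)\|.$$

Given a subspace $E\subseteq V$, we say that $x$ has *room* $\lambda$ if $x+\lambda B_E\subseteq\Omega$. The first lemma is a quantitative form of arguments in [16], [18], and [19].

**Lemma 1.** *There is a continuous retraction $r:\Omega\to F(P)$ with*

$$\|r(x)-x\|\le2\kappa e(x). \tag{5}$$

*If $x$ has room $\lambda$ and $2e(x)<\rho$, then $r(x)$ has room $\lambda(1-2e(x)/\rho)$. The set $F(P)$ is a complete separable AR, and it is compact if $L$ is compact.*

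*Proof.* Let $x\in\Omega$, $\|y\|\le2\rho$, and $t:=\|Ax-y\|>0$. By (4) there is $c\in\Omega$ with $Ac=y+\rho(y-Ax)/t$. The point

$$x':=(\rho x+tc)/(\rho+t) \tag{6}$$

belongs to $\Omega$ and satisfies $Ax'=y$ and $\|x'-x\|\le\kappa t$. Thus $y\mapsto\Omega\cap A^{-1}(y)$ is lower semicontinuous on $2\rho B_Y$. Michael's theorem [15] provides a continuous $s:2\rho B_Y\to\Omega$ with $As(y)=y$, which we keep fixed from now on.

Define $T(x)$ by (6) with $y=P(x)$ and $c=s(y+\rho(y-Ax)/t)$, and put $T(x)=x$ if $e(x)=0$. Then $T$ is continuous, and

$$\|T(x)-x\|\le\kappa e(x),\qquad e(T(x))=\|P(x)-P(T(x))\|\le e(x)/100 .$$

Since $e$ is bounded, the iterates of $T$ converge uniformly to a retraction satisfying (5). By (6), one application of $T$ preserves at least the fraction $1-e(x)/\rho$ of the room. As $\Omega$ is closed, the statement on room follows. Being a retract of a closed convex set, $F(P)$ is a complete AR.

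For $x\in F(P)$ let $L_x:=\Omega\cap(x+\ker A)$. The homothety $w\mapsto(w+s(-Ax))/2$ maps $L_x$ into $L$. So $L_x$ is separable, and compact if $L$ is. For $z\in F(P)$, (6) gives

$$\operatorname{dist}(z,L_x)\le\kappa\|P(z)-P(x)\|\le\|z-x\|/100 .$$

Hence every ball in the metric space $F(P)$ is covered by countably many balls of half its radius, and by finitely many if $L$ is compact. Iteration gives separability and total boundedness, respectively. □

For $x\in F(P)$, $\theta\in[0,1]$, and $a\in L$ we introduce the point

$$q(x,\theta,a):=(1-\theta)x+\tfrac{\theta}{2}\,(a+s(2Ax))\in\Omega .$$

It satisfies $Aq=Ax$ and $\|q-x\|\le\theta d$. Consequently,

$$e(q)\le\varepsilon\theta d,\qquad \|r(q)-q\|\le2\kappa\varepsilon\theta d . \tag{7}$$

The next proof adapts the translation argument of [4].

**Lemma 2.** *If $L$ is not compact, then $F(P)$ is an $\ell_2$-manifold, provided that $\varepsilon$ is below a positive bound depending only on the data in* (4).

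*Proof.* There are $\alpha>0$ and $a_1,a_2,\ldots\in L$ with mutual distances at least $\alpha$. We require $\kappa\varepsilon d\le\alpha/100$. Write $F=F(P)$. Given an open cover $\mathcal U$ of $F$, put

$$\theta(x):=\frac1{4d}\min\Big\{d,\ \sup_{U\in\mathcal U}\operatorname{dist}(x,F\setminus U)\Big\},\qquad g_n(x):=r(q(x,\theta(x),a_n)).$$

The function $\theta$ is positive and Lipschitzian with constant $1/(4d)$, and $\|g_n(x)-x\|\le2d\theta(x)$. So $g_n$ is $\mathcal U$-close to the identity, and $\theta(g_n(x))\le\frac32\theta(x)$. By (7),

$$\|g_n(x)-u(x)-\theta(x)a_n/2\|\le\alpha\theta(x)/50,$$

where $u$ is a continuous mapping which does not depend on $n$.

Let $K,K'\subseteq F$ be compact. We claim that, for some $n$,

$$\|g_n(x)-z\|\ge\alpha\theta(x)/10\qquad(x\in K,\ z\in K'). \tag{8}$$

Otherwise every $a_n/2$ would lie within $0.12\alpha$ of the compact set $\{(z-u(x))/\theta(x)\mid x\in K,\ z\in K'\}$. This is impossible, since these points have mutual distances at least $\alpha/2$.

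Now let $K_1,K_2,\ldots$ be the images of the cubes in (T1). Choose $n_i$ inductively by (8), with $K=K_i$ and $K'=\bigcup_{l<i}g_{n_l}(K_l)$. Each $w\in g_{n_i}(K_i)$ then has distance at least $\alpha\theta(w)/15$ from all the preceding sets. Since $\theta$ is continuous and positive, the sets $g_{n_i}(K_i)$ form a discrete family, and (T1) applies. □

If $L$ is compact, no such sequence $a_n$ exists. We use finitely many directions at infinitely many scales instead. It is essential that the bound on $\varepsilon$ does not depend on the dimension of the cubes.

**Lemma 3.** *If $L$ is compact and has infinite dimension, then $F(P)$ is a $Q$-manifold.*

*Proof.* Let $f,g:[0,1]^n\to F(P)$ be continuous. One barycentric subdivision multiplies the diameter of an affine image of an $n$-simplex by at most $n/(n+1)$, in any norm. Fix an iterated subdivision for which this factor is at most $1/10$, and let $J$ be the number of $n$-simplices into which it divides one simplex.

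Put $N:=J^2+1$. By Riesz's lemma, $\operatorname{span}(L-L)$ contains a set $\Gamma$ of $N$ unit vectors with mutual distances at least $1$. Room will refer to $E:=\operatorname{span}\Gamma\subseteq\ker A$. This space lies in the span of the differences of finitely many points of $L$. Their barycenter $a$ satisfies $a+\eta B_E\subseteq L$ for some $\eta>0$.

The point $q(x,\theta,a)$ has room $\theta\eta/2$. By (7) and Lemma 1, $r(q(x,\theta,a))$ has room $\theta\eta/4$. After composing $f$ and $g$ with this mapping for small $\theta>0$, we may assume that all their values have room $\lambda$ for one $\lambda>0$.

Let $\tau>0$ be small and $\tau_i:=5^{-i}\tau$. Take a triangulation $\mathcal T_0$ of the cube on whose simplices $f$ and $g$ oscillate by at most $\tau$. Obtain $\mathcal T_{i+1}$ from $\mathcal T_i$ by the fixed subdivision. For a sequence $v=(v_0,v_1,\ldots)$ in $\Gamma$ we define mappings $g_i$ which are affine on the simplices of $\mathcal T_i$. The mapping $g_0$ interpolates $g$, and

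$$g_{i+1}(p):=r(g_i(p)+\tau_iv_i)\qquad\text{at the vertices }p\text{ of }\mathcal T_{i+1}. \tag{9}$$

We show inductively that $g_i$ maps each simplex of $\mathcal T_i$ onto a set of diameter at most $\tau_i$. Suppose this holds for $i$. Since vertices are mapped into $F(P)$, we have $e(g_i(p))\le\varepsilon\tau_i$ for every $p$, and hence $e(g_i(p)+\tau_iv_i)\le2\varepsilon\tau_i$. By (5),

$$\|g_{i+1}(p)-g_i(p)-\tau_iv_i\|\le\tau_i/25 \tag{10}$$

at the vertices of $\mathcal T_{i+1}$, and therefore everywhere. The new diameters are at most $\tau_i/10+2\tau_i/25\le\tau_{i+1}$, as required.

Moreover, if the values of $g_i$ have room $\lambda_i$, then those of $g_{i+1}$ have room $(\lambda_i-\tau_i)(1-4\varepsilon\tau_i/\rho)$. For small $\tau$ the room thus stays above $\lambda/2\ge\tau$. This guarantees that the argument of $r$ in (9) always belongs to $\Omega$.

By (10), the $g_i$ converge uniformly to a continuous $g^v:[0,1]^n\to F(P)$ with $\|g^v-g_i\|\le1.3\tau_i$. So $g^v$ is within $3\tau$ of $g$, and it oscillates by at most $4\tau_i$ on each simplex of $\mathcal T_i$. If $v$ and $v'$ first differ at the index $i$, then, for every $p$,

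$$\|g^v(p)-g^{v'}(p)\|\ge\tau_i-\tfrac2{25}\tau_i-2.6\tau_{i+1}=0.4\tau_i . \tag{11}$$

Apply the same construction to $f$ with one fixed sequence, and call the result $\tilde f$. Choose a point $p_\sigma$ in each $n$-simplex $\sigma$ of $\mathcal T_i$. If the images of $g^v$ and $\tilde f$ meet, then

$$\|g^v(p_\sigma)-\tilde f(p_{\sigma'})\|\le8\tau_i$$

for some pair $(\sigma,\sigma')$. Since $16\tau_i<0.4\tau_{i-3}$, (11) shows that all sequences satisfying this for a given pair have the same initial segment $(v_0,\ldots,v_{i-3})$. There are $O(J^{2i})$ pairs, but $N^{i-2}$ initial segments. Taking $i$ large, we find $v$ for which the two images are disjoint. Now (T2) applies. □

**Lemma 4.** *Under* (4) *there are $\varepsilon,\beta>0$ such that, for any two $\varepsilon$-small mappings $P,P':\Omega\to Y$, there is a homeomorphism $\Phi:F(P)\to F(P')$ satisfying* (3).

*Proof.* Put $\Delta(x):=\|P'(x)-P(x)\|$. This function is Lipschitzian with constant $2\varepsilon$, and $F(P)$ and $F(P')$ coincide on its zero set.

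*Case 1: $L$ has infinite dimension.* Let $U$ and $U'$ be the open subsets of $F(P)$ and $F(P')$ on which $\Delta>0$. By Lemmas 2 and 3, both are manifolds modeled on the same space $H\in\{\ell_2,Q\}$. Define

$$R(x,w):=8\kappa(\Delta(x)+\Delta(w)),\qquad Z:=\{(x,w)\in U\times U'\mid \|x-w\|\le R(x,w)\}.$$

In each variable, $R$ is Lipschitzian with constant $0.16$. The inequality $\|x-w\|\le R(x,w)$ implies $|\Delta(x)-\Delta(w)|\le0.16(\Delta(x)+\Delta(w))$, and so

$$\Delta(x)/2\le\Delta(w)\le2\Delta(x). \tag{12}$$

Therefore $U'$ may be replaced by $F(P')$ in the definition of $Z$. In particular, $Z$ is closed in $U\times F(P')$.

We construct a retraction of $U\times F(P')$ onto $Z$ which preserves $x$. Let $r'$ be the retraction of Lemma 1 for $P'$, and put $x^*:=r'(x)$. By (5), $\|x^*-x\|\le2\kappa\Delta(x)\le R(x,w)/4$ for every $w$, so $(x,x^*)\in Z$. Given $(x,w)\in U\times F(P')$, let $u:=\|w-x\|$ and

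$$t:=\begin{cases}0,&u\le R(x,w),\\ \min\{1,\,3(u-R(x,w))/u\},&u>R(x,w).\end{cases}$$

Put $w_t:=(1-t)w+tx^*$ and $\hat w:=r'(w_t)$. The point $\hat w$ depends continuously on $(x,w)$. It equals $w$ if $(x,w)\in Z$, and it equals $x^*$ if $t=1$.

Let $0<t<1$. Then $\|x^*-x\|\le u/4$ and $\|x^*-w\|\le5u/4$. Since $w$ and $x^*$ belong to $F(P')$,

$$\|Aw_t-P'(w_t)\|\le2t(1-t)\varepsilon\|x^*-w\|\le2.5\,\varepsilon tu .$$

Thus $\|\hat w-w_t\|\le0.05tu$. It follows that $\|\hat w-x\|\le u-0.7tu$ and $\|\hat w-w\|\le1.3tu$, whence

$$\|\hat w-x\|-R(x,\hat w)\le u-R(x,w)-0.49tu<0 .$$

So $(x,w)\mapsto(x,\hat w)$ is the required retraction.

Consequently $Z$ is a separable, completely metrizable ANR. Composing a contraction of the AR $F(P')$ with this retraction gives the section and the homotopy required in (T3) for the projection $Z\to U$. If $H=Q$, this projection is proper, because $F(P')$ is compact. By symmetry, the same statements hold for $Z\to U'$.

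By (T3) there are homeomorphisms $\varphi:Z\times H\to U$ and $\varphi':Z\times H\to U'$ such that, at each point $(x,w,h)$,

$$\|\varphi-x\|\le\kappa\Delta(x),\qquad\|\varphi'-w\|\le\kappa\Delta(w).$$

From (12) we get $\|\varphi'-\varphi\|\le27\kappa\min\{\Delta(x),\Delta(w)\}$. Moreover, $\Delta(\varphi)\ge0.98\Delta(x)$ and $\Delta(\varphi')\ge0.98\Delta(w)$. Hence $\Phi:=\varphi'\circ\varphi^{-1}$ and its inverse move each point $z$ by at most $28\kappa\Delta(z)$. Both therefore extend continuously by the identity to the common part of $F(P)$ and $F(P')$ on which $\Delta=0$.

*Case 2: $L$ has finite dimension.* Here we use a radial form of the epigraph argument of [9]. After a translation, $0$ is a relative interior point of $L$. Let $E:=\operatorname{span}L$ and $V_0:=\operatorname{span}\Omega$, and let $\Pi$ be a bounded projection of $V$ onto $E$.

Every element of $V_0\cap\ker A$ is a multiple of some $x-x'$ with $x,x'\in\Omega$ and $\|Ax\|\le2\rho$. The homothety used in Lemma 1 shows that $x-x'\in E$. Thus $A$ maps $V_0\cap\ker\Pi$ bijectively onto $Y$. The inverse $S$ is bounded, since $Sy=(I-\Pi)s(y)$ on $2\rho B_Y$.

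For small $z\in E$ and $y\ne0$, put $t:=\|y\|/\rho$. Then $z+Sy=t\,s(y/t)+(1-t)z'$ with a small $z'\in E$, and this point lies in $\Omega$. As $x=\Pi x+SAx$ on $V_0$, the set $\Omega$ is a neighborhood of $0$ in $V_0$. Its gauge $\mu$ is therefore Lipschitzian on $V_0$.

Extend $P$ and $P'$ to $V_0$ by composition with the Lipschitz mapping $x\mapsto x/\max\{1,\mu(x)\}$. In what follows, $c$ and the $O$-terms depend only on $A$ and $\Omega$. For small $\varepsilon$, the contraction principle gives for each $z\in E$ a unique solution $\gamma_P(z)$ of $x=z+SP(x)$. The mapping $\gamma_P-\mathrm{id}$ is $O(\varepsilon)$-small, and

$$\|\gamma_{P'}(z)-\gamma_P(z)\|\le c\,\Delta(\gamma_P(z)). \tag{13}$$

Moreover, $\gamma_P$ maps $\{z\in E\mid\mu(\gamma_P(z))\le1\}$ homeomorphically onto $F(P)$. If $E=\{0\}$, we are done by (13).

Otherwise let $z\in E$ with $\mu(z)=1$. The function $t\mapsto\mu(\gamma_P(tz))$ differs from $t$ by $O(\varepsilon)$ for $t\ge0$. For $t'>t\ge1/2$ and $w=O(\varepsilon)$, convexity gives

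$$\frac{\mu(t'z+w)-\mu(tz+w)}{t'-t}\ge\frac{\mu(tz+w)-\mu(w)}{t}\ge1-O(\varepsilon).$$

So this function increases with slope at least $1/2$ on $[1/2,\infty)$. It is at most $1$ exactly on an interval $[0,t_P(z)]$, where $t_P=1+O(\varepsilon)$ is continuous in $z$. By (13),

$$b:=|t_{P'}(z)-t_P(z)|\le c\,\Delta(x_z),\qquad x_z:=\gamma_P(t_P(z)z).$$

On each ray, fix $[0,t_P-2b]$ and map $[t_P-2b,t_P]$ affinely onto $[t_P-2b,t_{P'}]$. Transported by $\gamma_P$ and $\gamma_{P'}$, this defines a homeomorphism $\Phi$. A point $x$ whose ray parameter is changed lies within $O(b)$ of $x_z$. For small $\varepsilon$ it therefore satisfies $b\le2c\,\Delta(x)$. Together with (13), this proves (3). □

We now return to system (1).

**Theorem 1.** *Under Assumption* 1, *system* (1) *is metrically regular at $x^0\in M$ if and only if it is homeomorphically regular at $x^0$.*

*Proof.* Homeomorphic regularity, applied to constant $P$ and $P'$, gives the Aubin property and hence metric regularity.

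Conversely, assume (2). By translation we may take $x^0=0$ and $G(0)=0$. Equip $V:=X\times Y$ with the maximum norm, and put

$$\Omega:=(C\times D)\cap B_V,\qquad A(x,y):=y-G'(0)x .$$

By (2) and the convex open mapping theorem [18], $A(\Omega)$ is a neighborhood of $0$. The set $L$ is separable, since it lies in the graph of $G'(0)$. Thus (4) holds. Let $\varepsilon_0$ and $\beta$ be the constants of Lemma 4.

Put $G_0(x):=G(x)-G'(0)x$. Choose $\delta<1/3$ such that, on $3\delta B_X$, the mapping $G_0$ is $(\varepsilon_0/4)$-small and $\|G\|\le1/2$. Let $\omega$ be the radial retraction of $X$ onto this ball; it is Lipschitzian with constant $2$. Choose $\varepsilon\le\min\{\varepsilon_0/4,1/2\}$ with $2\beta\varepsilon<\delta$. If $P$ is $\varepsilon$-small on the ball, then

$$\hat P(x,y):=(G_0+P)(\omega(x))$$

is $\varepsilon_0$-small on $\Omega$. The set $F(\hat P)$ is the graph of a continuous mapping over a subset of $X$, and this subset coincides with $M(P)$ in $3\delta B_X$.

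Lemma 4, applied to $\hat P$ and $\hat P'$, gives a homeomorphism between the two subsets of $X$. It satisfies (3) on the ball and moves every point by less than $\delta$. Its restriction to $B(0,2\delta)$ has the required properties. □

**Theorem 2.** *Let Assumption* 1 *hold, let* (1) *be metrically regular at $x^0\in M$, and let*

$$M_{\rm lin}:=\{x\in C\mid G(x^0)+G'(x^0)(x-x^0)\in D\}.$$

*Then there is a homeomorphism $\Phi$ from a neighborhood of $x^0$ in $M_{\rm lin}$ onto a neighborhood of $x^0$ in $M$ such that, for some $\beta>0$,*

$$\|\Phi(x)-x\|\le\beta\,\|G(x)-G(x^0)-G'(x^0)(x-x^0)\|=o(\|x-x^0\|).$$

*Near $x^0$, the set $M$ is*

1. *an $n$-dimensional topological manifold with (possibly empty) boundary, if $\dim M_{\rm lin}=n<\infty$;*
2. *a $Q$-manifold, if $M_{\rm lin}$ is locally compact and has infinite dimension;*
3. *an $\ell_2$-manifold, if $M_{\rm lin}$ is not locally compact.*

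*Proof.* In the setting of the preceding proof, apply Lemma 4 to the mappings $0$ and $G_0\circ\omega$. The corresponding solution sets project homeomorphically onto sets which coincide near $x^0$ with $M_{\rm lin}$ and $M$, respectively. The estimate is (3), and it shows that $\Phi(x^0)=x^0$.

The set $L=F(0)$ is affinely homeomorphic to a bounded closed convex neighborhood of $x^0$ in $M_{\rm lin}$. By convexity it has the same dimension as $M_{\rm lin}$, and it is compact exactly when $M_{\rm lin}$ is locally compact. A compact convex set of finite dimension is homeomorphic to a closed ball. The other two cases follow from Lemmas 3 and 2. □

In particular, take $C=X$ and $D=\{0\}$. If $G'(x^0)$ is surjective, then $G^{-1}(0)$ is locally homeomorphic to $\ker G'(x^0)$, whether or not this kernel is complemented.

For the global statement, let $\operatorname{lip}P(x)$ denote the infimum of the Lipschitz constants of $P$ on neighborhoods of $x$.

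**Theorem 3.** *Let Assumption* 1 *hold, and let* (1) *be metrically regular at every point of $M$. Then there is a continuous function $\eta:X\to(0,\infty)$ such that $M(P)$ is homeomorphic to $M$ for every locally Lipschitzian $P:X\to Y$ with*

$$\|P(x)\|\le\eta(x)\quad\text{and}\quad\operatorname{lip}P(x)\le\eta(x)\qquad(x\in X).$$

*Proof.* By Theorem 1, the property defining homeomorphic regularity holds at each feasible point. At an infeasible point it holds trivially, since all slightly perturbed feasible sets miss a fixed ball. By separability, there are points $x_i$ $(i\ge1)$, with corresponding constants $\delta_i,\varepsilon_i,\beta_i$, such that the balls $B_i:=B(x_i,\delta_i/4)$ cover $X$. The closed sets $S_i:=X\setminus\bigcup_{l<i}B_l$ form a locally finite family.

Choose Lipschitz functions $\chi_i:X\to[0,1]$ which equal $1$ on $B_i$ and vanish outside $B(x_i,\delta_i/2)$. With $m_0:=0$ and $m_i:=\max\{\chi_1,\ldots,\chi_i\}$, put

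$$\lambda_i:=\min\{1,2m_i\},\qquad\psi_i:=\min\{1,2-2m_{i-1}\},\qquad W_i:=\{\lambda_i\ne\lambda_{i-1}\}.$$

Then $W_i$ is an open subset of $S_i\cap B(x_i,\delta_i/2)$. The function $\psi_i$ equals $1$ on $\overline W_i$ and vanishes outside $S_i$.

Choose $\eta_i>0$ with $\beta_i\eta_i<\min\{\delta_i,2^{-i}\}$, and so small that the bounds $\|P\|\le\eta_i$ and $\operatorname{lip}P\le\eta_i$ on $S_i$ make both $\psi_i\lambda_{i-1}P$ and $\psi_i\lambda_iP$ $\varepsilon_i$-small on $X$. By local finiteness there is a continuous $\eta>0$ with $\eta\le\eta_i$ on $S_i$ for all $i$.

Let $P$ be as in the statement, and consider the local homeomorphism at $x_i$ belonging to these two perturbations. By (3), it fixes all points outside $W_i$ and moves the others by less than $\delta_i$. The two feasible sets agree outside $W_i$, so it maps their parts in $\overline W_i$ onto each other. Since $\psi_i=1$ there, pasting with the identity gives a homeomorphism

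$$\Phi_i:M(\lambda_{i-1}P)\to M(\lambda_iP).$$

It is the identity outside $S_i$ and moves no point by more than $2^{-i}$.

Hence $\Phi_i\circ\cdots\circ\Phi_1$ converges uniformly on $M$ to a continuous mapping $\Phi$. Every point of $X$ has a neighborhood on which $\lambda_i=1$ and $\Phi_i$ is the identity for all large $i$. So each orbit is eventually constant, and $\Phi(M)\subseteq M(P)$. For the same reason, $(\Phi_i\circ\cdots\circ\Phi_1)^{-1}$ is defined and independent of $i$ near any given point of $M(P)$ once $i$ is large. This provides a continuous inverse of $\Phi$. □

The homeomorphism of Theorem 2 cannot in general be bi-Lipschitzian. The example below uses the known fact that interpolation scales yield continuous families of nonisomorphic spaces; compare [13].

**Example 1.** Consider real functions $f$ on $\mathbb Z\times\mathbb N$. Let $X_1$ and $X_2$ be the spaces with norms $\sum|f(n,i)|$ and $(\sum4^{-n}|f(n,i)|^2)^{1/2}$. Their sum $Y:=X_1+X_2$ is a separable Banach space. It consists of those $f$ for which

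$$\sum_{n,i}\min\{|f(n,i)|,\ 4^{-n}|f(n,i)|^2\}<\infty .$$

The shift $(Sf)(n,i):=f(n+1,i)$ is a surjective isometry of $X_1$, and $S/2$ is a surjective isometry of $X_2$. For $1<z<2$, the operator $S-z$ is thus invertible on both spaces and surjective on $Y$.

Its kernel in $Y$ consists of functions of the form $z^nc_i$. Summing two geometric series shows that $\sum_n\min\{z^n|c|,(z^2/4)^n|c|^2\}$ lies between two positive multiples of $|c|^{p(z)}$, where $p(z):=\log4/\log(4/z)\in(1,2)$. By the closed graph theorem, $\ker(S-z)$ is isomorphic to $\ell_{p(z)}$.

Now take $X:=Y\times\mathbb R$ and the quadratic equation $G(f,z):=Sf-zf=0$. It is metrically regular at $(0,z^0)$ for $1<z^0<2$, and $M_{\rm lin}$ is isomorphic to $\ell_{p(z^0)}$. However, every neighborhood of this point in $M$ contains a ball of $\ker(S-z)$ for some $z\ne z^0$. A bi-Lipschitz embedding of such a ball into $\ell_{p(z^0)}$ would be Gâteaux differentiable somewhere [1]. Its derivative would be a linear embedding of $\ell_{p(z)}$ into $\ell_{p(z^0)}$, and no such embedding exists.

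## 3. Concluding Remarks

The semi-infinite systems of [9] correspond to $C=X=\mathbb R^n$ and $Y=\mathbb R^p\times C(K,\mathbb R)$, with $D$ the product of $\{0\}$ and the cone of nonnegative functions. They fall under Case 2 of Lemma 4. Theorems 1 and 3 show that the passage from metric regularity to topological stability remains valid for infinitely many variables and equations and for constraint sets without interior. Example 1 shows that the differentiable normal form behind the finite-dimensional proofs does not.

Two questions are left open. First, we have used separability, so spaces of variables such as $L^\infty$ are not covered. Second, the homeomorphisms are constructed for each pair of perturbations separately. By (3) they tend uniformly to the identity as the perturbations approach each other, but we have not shown that they can be chosen jointly continuous in a parameter.

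## References

1. Benyamini Y, Lindenstrauss J (2000) Geometric Nonlinear Functional Analysis, Vol 1. American Mathematical Society, Providence, RI
2. Chapman TA (1976) Lectures on Hilbert Cube Manifolds. CBMS Regional Conference Series, Vol 28. American Mathematical Society, Providence, RI
3. Cominetti R (1990) Metric regularity, tangent sets, and second-order optimality conditions. Appl Math Optim 21:265–287
4. Dobrowolski T, Toruńczyk H (1981) Separable complete ANR's admitting a group structure are Hilbert manifolds. Topology Appl 12:229–235
5. Dontchev AL, Rockafellar RT (2014) Implicit Functions and Solution Mappings, 2nd edn. Springer, New York
6. Ferry S (1977) The homeomorphism group of a compact Hilbert cube manifold is an ANR. Ann of Math 106:101–119
7. Graves LM (1950) Some mapping theorems. Duke Math J 17:111–114
8. Guddat J, Jongen HT, Rückmann J (1986) On stability and stationary points in nonlinear optimization. J Austral Math Soc Ser B 28:36–56
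9. Henrion R, Klatte D (1994) Metric regularity of the feasible set mapping in semi-infinite optimization. Appl Math Optim 30:103–109
10. Ioffe AD (2015) Metric regularity. Theory and applications: a survey. arXiv:1505.07920
11. Jiménez MA, Rückmann J-J (1995) On equivalent stability properties in semi-infinite optimization. Z Oper Res 41:175–190
12. Jongen HT, Twilt F, Weber GW (1992) Semi-infinite optimization: structure and stability of the feasible set. J Optim Theory Appl 72:529–552
13. Kalton NJ, Ostrovskii MI (1999) Distances between Banach spaces. Forum Math 11:17–48
14. Lyusternik LA (1934) On conditional extrema of functionals (in Russian). Mat Sb 41:390–401
15. Michael E (1956) Continuous selections, I. Ann of Math 63:361–382
16. Ricceri B (1987) Une propriété topologique de l'ensemble des points fixes d'une contraction multivoque à valeurs convexes. Atti Accad Naz Lincei Rend Cl Sci Fis Mat Natur 81:283–286
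17. Robinson SM (1976) Stability theory for systems of inequalities, part II: differentiable nonlinear systems. SIAM J Numer Anal 13:497–513
18. Robinson SM (1976) Regularity and stability for convex multivalued functions. Math Oper Res 1:130–143
19. Saint Raymond J (1994) Multivalued contractions. Set-Valued Anal 2:559–571
20. Sakai K (2020) Topology of Infinite-Dimensional Manifolds. Springer, Singapore
21. Toruńczyk H (1974) Absolute retracts as factors of normed linear spaces. Fund Math 86:53–67
22. Toruńczyk H (1980) On CE-images of the Hilbert cube and characterization of Q-manifolds. Fund Math 106:31–40
23. Toruńczyk H (1981) Characterizing Hilbert space topology. Fund Math 111:247–262. Correction (1985): Fund Math 125:89–93
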